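\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\def\opt{\text{\sc opt}}

\begin{document}

\begin{center}
{\Large \bf On the Limits of Lookahead Search in Congestion Games}\\[.7cm]
Claude. Autonomous unpublished manuscript\\[.7cm]
\end{center}

\begin{quote}
{\small
{\bf Abstract.}
Mirrokni, Thain and Vetta proved that selfish routing with linear latencies has a constant coordination ratio when the players search two moves ahead. We determine how far this guarantee extends to deeper search. We work in their average-case leaf model, in which successive movers are drawn at random, one at a time, and a player cares about her cost $k$ moves from now. For unweighted games with linear latencies we prove the following.\\
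(i) As a function of $k$ alone, the coordination ratio of $k$-lookahead equilibria is $\Theta((3/2)^k)$. The lower bound is a network with three players and two paths each. Its bad equilibrium is unique, and lookahead dynamics reach it from every state in at most nine moves in expectation.\\
(ii) For general congestion games with $n\ge 3$ players, the ratio is $\Theta(k)$ when $k\le n$, it is $\Theta(ne^{2k/n})$ when $n\le k\le n\ln n$, and it is $\Theta(n^2(\frac{n}{n-1})^k)$ when $k\ge n\ln n$. The implied constants are absolute. The bad equilibria are strict, whichever fixed rankings the players use to break ties.\\
(iii) With two players, the ratio is bounded by a constant independent of $k$.
}
\end{quote}

\section{Introduction}\label{sec:intro}

We ask how much damage foresight can do in a congestion game. When latencies are linear, myopic players do little harm: every pure Nash equilibrium is within a factor $5/2$ of optimal \cite{AAE05,CK05}. Mirrokni, Thain and Vetta \cite{MTV12} considered players who choose their moves by backwards induction on a search tree of depth $k$. They showed that the loss is still bounded by a constant when $k=2$, both at equilibrium and along the dynamics. They also asked which games are helped by longer foresight and which are harmed.

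There is a good reason to expect congestion games to be safe. Suppose that $k$ is much smaller than the number of players. A player who switches to a cheap strategy is followed by only a few randomly chosen movers. They can hurt her only by crowding onto her resources, which hurts them as well. Moreover, they react to the current state, and this does not record who moved last or who declined to move.

Nevertheless, we show that the loss can grow linearly with the depth of search, and exponentially once the depth exceeds the number of players. We find the worst case, up to an absolute constant, for every depth and every number of players.

\subsection{{\sc The Model.}}\ \\
A {\em linear congestion game} has $n\ge2$ players and a finite set of resources. A strategy is a set of resources. In a state $s=(s_1,\dots,s_n)$, a resource $e$ used by $f_e$ players has latency $a_ef_e+b_e$, where $a_e,b_e\ge 0$. Player $i$ has cost $l_i(s)=\sum_{e\in s_i}(a_ef_e+b_e)$. The social cost is $l(s)=\sum_i l_i(s)$, and $\opt$ is its minimum. In a {\em routing game}, the resources are the edges of a directed graph, and a player's strategies are all the paths from her source to her sink.

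Throughout we use the {\em average-case leaf model} of \cite{MTV12}. Each move in the search tree is made by a uniformly random player, consecutive moves by one player are allowed, and only the cost at the leaf counts. Formally, a {\em position} $(s,t)$ is a state together with the number of moves that remain. Its value to player $i$ is given by
$$V_i(s,0)=l_i(s),\qquad V_i(s,r+1)=\frac1n\sum_{i'=1}^n V_i\big((s_{-i'},B_{i'}(s,r)),\,r\big).$$
Here $B_i(s,r)$ is a strategy $x$ that minimises $V_i((s_{-i},x),r)$. We call it the {\em predicted move} of $i$ with {\em horizon} $r$. Each player breaks ties by an arbitrary fixed ranking of her strategies. Thus every mover in the tree solves the same average-case problem as the player at the root, with the depth that is left. (Disclosing the whole order of play to these movers in advance would give a different model for $k\ge3$, which we do not study.)

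A state $s$ is a {\em $k$-lookahead equilibrium} if each $s_i$ minimises $V_i((s_{-i},\cdot),k-1)$. It is {\em strict} if each $s_i$ is the only minimiser. The {\em coordination ratio} of a class of games is the supremum of $l(s)/\opt$ over its games and their equilibria. In {\em $k$-lookahead dynamics}, a uniformly random player moves at each step and plays $B_i(s,k-1)$. The dynamics never leave a strict equilibrium.

The following fact is immediate by induction on $t$, and we use it without comment.

\begin{observation}
$V_i(s,t)$ is the expected final cost of player $i$ when all players make their predicted moves. It is at most her expected final cost when she follows any other rule and the others make their predicted moves.
\end{observation}

\subsection{{\sc Techniques and Results.}}\ \\
Put
$$q=1-\frac1n,\qquad p_1=q^{k-1},\qquad p_2=\Big(1-\frac2n\Big)^{k-1}.$$
So $p_1$ is the probability that a given player does not move below the root of the search tree, and $p_2$ is the probability that neither of two given players does. Let
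$$\mu=\max\Big\{p_2,\frac{p_1}{n}\Big\},\qquad R(n,k)=\frac{\min\{k,n\}}{\mu}.$$
Our main result is that, for all $n\ge3$ and $k\ge1$, the coordination ratio of $n$-player linear congestion games is $\Theta(R(n,k))$. Routine estimates give
$$R(n,k)=\begin{cases}
\Theta(k) & \text{if } k\le n,\\[2pt]
\Theta\big(n\,e^{2k/n}\big) & \text{if } n\le k\le n\ln n,\\[2pt]
\Theta\big(n^2(\tfrac{n}{n-1})^{k}\big) & \text{if } k\ge n\ln n.
\end{cases}$$

Section \ref{sec:upper} contains the upper bound, which is short. There we also show that, with two players, searching beyond depth two changes nothing.

In Section \ref{sec:routing} we give a small routing game with an exponentially bad equilibrium. Two players who copy each other can store one bit for the rest of the search. They use it to remember whether a third player deviated at the root. To avoid this record, the third player accepts an enormously expensive path, which she expects to have left by the end of her search. She reasons in the same way at every real turn, and so she never leaves it. This game shows that the worst ratio at depth $k$ is $\Theta((3/2)^k)$.

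Section \ref{sec:general} contains the matching lower bound for all $n\ge3$ and $k$. It uses a hierarchy of players in which each level punishes deviations in the level below. The difficulty is that the punishments cannot be prescribed as a function of the history. Noticing a deviation, recording it and acting on the record must all be in the players' own interest. We achieve this with a mechanism, built from very cheap resources, that reads the current state and the horizon from the distribution of the leaves.

Since our equilibria are strict, both lower bounds also apply to lookahead dynamics from a worst-case starting state. The games of Section \ref{sec:general} are general congestion games with exponentially many resources, and we have not optimised the constant. For routing games our bounds are tight in $k$ for each fixed $n$; we leave the exact dependence on $n$ open.

\subsection{{\sc Background and Related Work.}}\ \\
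Mirrokni, Thain and Vetta \cite{MTV12} bounded the ratio of $2$-lookahead equilibria by $(1+\sqrt5)^2$. The closest later work is by Bil\`o, Fanelli and Moscardelli \cite{BFM17}. They studied the existence of lookahead equilibria in congestion games, showed that it can fail, and improved the constant for $k=2$. We know of no earlier lower bound for linear congestion games in this model that grows with $k$. Our upper bound adapts the usual comparison with the optimal strategies \cite{AAE05,CK05,MTV12}.

A separate line of work, begun by Paes Leme, Syrgkanis and Tardos \cite{PST12}, lets the players enter an empty game in a known order and move once each. Correa, de Jong, de Keijzer and Uetz \cite{CJKU19} showed that subgame perfect outcomes of linear routing games can then be a factor $\Omega(\sqrt n)$ from optimal. The idea that later movers can sustain a bad outcome by congesting a deviator appears there. Groenland and Sch\"afer \cite{GS18} introduced limited lookahead into that setting and showed how much can depend on ties; see also Chen and Xu \cite{CX20}. Those results do not apply here, where all the players are always present and the movers are random.

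Our search tree is a discrete-time relative of the revision games of Kamada and Kandori \cite{KK20} and Calcagno et al.\ \cite{CKLS14}, in which players revise their actions at random times before a deadline. Threats that are backed by further threats are familiar from finitely repeated games \cite{BK85}. Lemma \ref{lem:fines} is a simple variant of the representation of potential games as congestion games by Monderer and Shapley \cite{MS96}.

\section{Upper Bounds}\label{sec:upper}

We first bound the coordination ratio at every depth. We then show that the case of two players is exceptional.

\begin{theorem}\label{thm:upper}
In the average-case leaf model, every $k$-lookahead equilibrium $s$ of an $n$-player linear congestion game satisfies $l(s)\le 8R(n,k)\cdot\opt$. It also satisfies $l(s)\le (n/\mu)\cdot\opt$.
\end{theorem}

\begin{proof}
Let $o$ be an optimal state, and let $f$ and $f^*$ be the loads in $s$ and $o$. Suppose player $i$ keeps $s_i$. Count her cost only when she never moves again, and count only those other players who never move. This gives
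$$V_i(s,k-1)\ \ge\ \sum_{e\in s_i}\big(p_1(a_e+b_e)+p_2a_e(f_e-1)\big)\ \ge\ \mu\, l_i(s),$$
where we used $p_1\ge p_2$ and $f_e\le n$. Alternatively, she can play $o_i$ now and at all her later turns. The final load of $e$ is then at most $\min\{n,f_e+k\}$. Summing the equilibrium conditions, we obtain
$$\mu\, l(s)\ \le\ \sum_e f_e^*\big(a_e\min\{n,f_e+k\}+b_e\big).$$
The right side is at most $n\cdot\opt$. This proves the second bound, and also the first when $k\ge n/4$.

If $k<n/4$ then $\mu\ge p_2\ge\frac12$. Since $f_ef_e^*\le \frac14f_e^2+(f_e^*)^2$, we get $\frac12 l(s)\le\frac14 l(s)+(k+1)\opt$. Hence $l(s)\le 8k\cdot\opt\le 8R(n,k)\cdot\opt$.
\end{proof}

\begin{theorem}\label{thm:two}
In the average-case leaf model with two players, the set of $k$-lookahead equilibria is the same for all $k\ge2$. Consequently, two-player linear congestion games have coordination ratio at most $8$ at every depth.
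\end{theorem}

\begin{proof}
Let $b(x)$ be the predicted move of player $2$ with horizon $0$ when player $1$ plays $x$. We claim that, for every $r\ge1$ and every $y$, the minimisers of $V_1((\cdot,y),r)$ are those of $x\mapsto l_1(x,b(x))$, and symmetrically for player $2$.

By induction, moves with horizons $1,\dots,r-1$ do not depend on the state. Fix the order of the $r$ movers that follow the state $(x,y)$. If only player $2$ moves, the leaf is $(x,b(x))$. If only player $1$ moves, the leaf does not depend on $x$. If both move, then one of them makes her last move with a positive horizon and the other finally responds to it. Again the leaf does not depend on $x$.

So $V_1((x,y),r)$ equals $2^{-r}l_1(x,b(x))$ plus a term independent of $x$, which proves the claim. Finally, $n/\mu\le8$ when $n=2$ and $k\le2$.
\end{proof}

\section{Selfish Routing with Three Players}\label{sec:routing}

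With a third player the ratio becomes exponential. The bad state in our example is the only equilibrium, and the dynamics find it even when they start at the optimum.

\begin{theorem}\label{thm:routing}
For all $n\ge3$ and $k\ge3$, there is an $n$-player routing game with linear latencies that has exactly one $k$-lookahead equilibrium in the average-case leaf model. This equilibrium is strict and costs at least $\opt/(20np_1)$. From every state, $k$-lookahead dynamics reach it in at most $3n$ moves in expectation. No ties occur in the search.
\end{theorem}

\begin{proof}
Let $\rho=1-2/n$, and set
$$K=\frac1{4np_1},\qquad \gamma=\frac{p_2}{8n},\qquad \epsilon=\frac{\gamma p_1}{4},\qquad
\theta=\frac{2\epsilon\,\rho^{k-5/2}}{1+\rho^{k-5/2}}.$$
Then $0<\theta<\epsilon<\gamma<K$. By the choice of $\theta$, the function
$$\psi(r)=\epsilon\rho^r-\theta\,\frac{1+\rho^r}{2}$$
is positive for $r\le k-3$, and $-\theta<\psi(k-2)<0$.

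There are three active players $A$, $P$ and $C$. Every other player has a single private edge of latency zero. Take four vertex-disjoint directed edges $e_1,e_2,e_3,e_4$, whose latencies at load $f$ are $f$, $\gamma f$, $\epsilon f$ and $f$. Give each active player her own source and sink, and add connecting edges to form these paths:
\begin{center}
\begin{tabular}{c|lc|lc}
 & path $0$ & constant & path $1$ & constant\\ \hline
$A$ & $e_1$ & $0$ & $e_1,e_2$ & $K-\gamma$\\
$P$ & $e_4$ & $1+\gamma+\epsilon+\theta$ & $e_1,e_2,e_3$ & $0$\\
$C$ & $e_3$ & $1-\epsilon$ & $e_4$ & $\theta$
\end{tabular}
\end{center}
Each constant is the latency of the edge by which that path enters its sink. The other connecting edges have latency zero. The only links among $e_1,\dots,e_4$ go from $e_1$ to $e_2$ and from $e_2$ to $e_3$, so no player has any further path.

Write $x,y,z\in\{0,1\}$ for the choices of $A,P,C$. The costs are
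\begin{align*}
l_A&=1+y+x(K+\gamma y),\\
l_P&=(2+\gamma+\epsilon+\theta)+(1-y)z+y\big(\gamma x+\epsilon(1-z)-\theta\big),\\
l_C&=1+(1-y)z+\epsilon y(1-z)+\theta z.
\end{align*}

First, with any horizon $r\le k-1$, neither $P$ nor $C$ chooses $(y,z)=(0,1)$. By induction, the other choice avoids this pair for the rest of the search. Choosing it incurs the term $(1-y)z$ with probability at least $\rho^r\ge p_2$, whereas the mover's other terms vary by less than $2\gamma<p_2$. So $P$ plays $1$ when $z=1$, and $C$ plays $0$ when $y=0$.

\smallskip
{\em Horizons $r\le k-2$.} Assume that at all smaller horizons $P$ and $C$ copy each other and $A$ plays $0$. Then $(y,z)$ evolves independently of $x$, so $A$ strictly prefers $0$ now as well. The pairs $(0,0)$ and $(1,1)$ persist. The pair $(1,0)$ survives with probability $\rho^r$, and otherwise it is equally likely to end as $(0,0)$ or $(1,1)$. It follows that:
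\begin{itemize}
\item if $y=1$, then $C$ pays $\psi(r)$ more for $z=0$ than for $z=1$;
\item if $z=0$, then $P$ pays $\psi(r)+\gamma\Pr[x=y=1\text{ at the leaf}]$ more for $y=1$ than for $y=0$.
\end{itemize}
For $r\le k-3$ both quantities are positive. So $P$ and $C$ copy each other, and the induction continues.

Now take $r=k-2$. Then $C$ always plays $0$. The probability above is $0$ if $x=0$, and is at least $p_1/2$ if $x=1$. Hence, when $z=0$, player $P$ plays $1-x$.

\smallskip
{\em Horizon $k-1$.} Suppose $C$ faces $y=1$. If she also makes the next move, her present choice is irrelevant. Otherwise $z=1$ costs her $1+\theta$. The choice $z=0$ leads, after the next move, to $(y,z)=(1,0)$ or $(0,0)$. It therefore costs $1+\theta+\psi(k-2)$ or $1$. So $C$ strictly prefers $0$ in every state.

Suppose $A$ faces $z=0$. If $P$ moves next then $(y,z)$ becomes $(1-x,0)$, and any other next move leaves $(y,z)$ unchanged. After that, $(y,z)$ evolves independently of $x$. So choosing $x=1$ lowers the expected final value of $y$ by at least $\frac1{2n}$. It adds at most $(K+\gamma)p_1\le\frac3{8n}$ to her other costs. Thus $A$ strictly prefers $1$. (If $z=1$, she cannot influence $(y,z)$ and strictly prefers $0$.)

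Suppose $P$ faces $z=0$ and $x=1$. Choosing $y=0$ leads to $(y,z)=(0,0)$ at the leaf. Choosing $y=1$ leads to $x=y=1$ with probability at least $p_1\cdot\frac{n-2}{n-1}\cdot\frac12\ge p_1/4$. It therefore costs at least $\gamma p_1/4-\theta>0$ more, and $P$ strictly prefers $0$. (If $z=x=0$, then $y=1$ changes her cost by $q\,\psi(k-2)<0$, so there is no tie here either.)

\smallskip
These preferences show that $(x,y,z)=(1,0,0)$ is the only equilibrium, and that it is strict. The dynamics are there once the sequence of movers has contained $C,A,P$ as a subsequence. This takes $3n$ moves in expectation. The equilibrium costs at least $K$, and the state $(0,0,0)$ costs at most $5$.
\end{proof}

\begin{corollary}
In the average-case leaf model, with no restriction on the number of players, the coordination ratio of $k$-lookahead equilibria is $\Theta((3/2)^k)$. This holds both for linear congestion games and for routing games with linear latencies.
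\end{corollary}

\begin{proof}
For $k\ge3$, Theorem \ref{thm:routing} with $n=3$ gives the lower bound $(3/2)^{k-1}/60$. For the upper bound, Theorem \ref{thm:two} covers $n=2$. If $3\le n\le6$ then $R(n,k)\le n^2/p_1\le36(3/2)^{k-1}$. If $n\ge7$ then $R(n,k)\le k/p_2\le k(7/5)^{k-1}$. Now apply Theorem \ref{thm:upper}.
\end{proof}

\section{General Congestion Games}\label{sec:general}

The previous example gives nothing when $k\le n$. We now show that Theorem \ref{thm:upper} is tight throughout the whole range.

\begin{theorem}\label{thm:lower}
For all $n\ge3$ and $k\ge1$, there is an $n$-player linear congestion game with a state $s^*$ such that
$$l(s^*)\ \ge\ 2^{-59}R(n,k)\cdot\opt\ >\ 0,$$
and $s^*$ is a strict $k$-lookahead equilibrium in the average-case leaf model for every choice of tie-breaking rankings.
\end{theorem}

If $k\le2$ then $R(n,k)\le6$, and a game with only one state will do. If $k\ge3$ and $n<64$, use Theorem \ref{thm:routing} and $R(n,k)\le n^2/p_1$. So we assume that $k\ge3$ and $n\ge64$.

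The players are divided into levels. Each level has {\em workers} and a {\em court}. In $s^*$, the workers of level $0$ all share one expensive resource. A worker who deviates risks being convicted by the court of his level. If he is, the workers of the next level crowd onto his resources. They would prefer a cheaper strategy, but they are watched by a court of their own. The stakes shrink from level to level, until they are so small that the last court can carry out the punishment itself.

\subsection{{\sc The Construction.}}\ \\
Let $m$ be the largest power of two that is at most $\frac12\min\{k,n\}$. Let $N_0$ be the largest power of two that is at most $n/8$. For $j\ge0$ put
$$N_j=\frac{N_0}{2^j},\qquad \phi_j=\frac{N_j}{n}\ge2^{-4-j},\qquad \delta_j=2^{-25-4j},\qquad \beta_j=16\,\delta_j^2\,m.$$
Set $T_0=k-1$, and $T_j=m/2^j$ for $j\ge1$. Note that $T_j\ge2T_{j+1}$ for all $j\ge0$. Let $L$ be the largest $j\ge1$ with $\delta_jm\ge1$, or let $L=0$ if there is none.

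Then $N_0,\dots,N_L$ are integers that are at least $8$, and $T_1,\dots,T_L$ are integers that are at least $4$. We have $2\beta_j=2^{-45-8j}m$ and $m<2^{29+4L}$. Direct substitution gives
\begin{equation}\label{eq:threat}
\phi_j^2\cdot\delta_{j+1}\cdot\frac{\phi_{j+1}T_{j+1}}{4}\ \ge\ 2\beta_j\quad(0\le j<L),
\qquad\qquad \phi_L^2\ \ge\ 2\beta_L.
\end{equation}

Level $j\in\{0,\dots,L\}$ has a set $W_j$ of $N_j$ workers. Its court consists of $N_j$ {\em prosecutors}, $N_j$ {\em clerks} and one {\em timekeeper}. We call these players {\em officers}, and we designate one clerk of each court as {\em senior}. In total we use at most $4\sum_jN_j<8N_0\le n$ players. Each remaining player has a single strategy.

\smallskip
\noindent$\bullet$ {\bf Strategies.}
A worker in $W_j$ may {\em wait} or {\em leave}. If $j\ge1$, he may instead {\em punish} any one worker in $W_{j-1}$.

Every officer may be {\em idle}. The other strategies of the officers are defined level by level, starting at level $0$. A prosecutor of level $j$ may play a {\em charge} $X$. This specifies herself as its {\em author}, an {\em accused} worker in $W_j$, an integer {\em date} $\tau$ with $T_j-1\le\tau\le k-2$, and a {\em reference}. The reference is either empty or, if $j\ge1$, a seal of level $j-1$. A clerk $c$ may play the {\em seal} $(c,X)$ of any charge $X$ of her level. The timekeeper may {\em copy} any seal of her level.

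In the state $s^*$, all workers wait and all officers are idle.

\smallskip
\noindent$\bullet$ {\bf Conflicts.}
The following pairs of officers are in {\em conflict}:
\begin{enumerate}
\item[(C1)] two prosecutors of the same level who both play charges;
\item[(C2)] a clerk who seals $X$ and the author of $X$, if the author does not play $X$;
\item[(C3)] an officer who copies or refers to a seal $(c,X)$ and the clerk $c$, if $c$ does not play that seal;
\item[(C4)] a prosecutor of level $j\ge1$ whose charge has an empty reference, and a prosecutor of level $j-1$ who is not idle.
\end{enumerate}
A state with no conflicts is {\em consistent}. In such a state each court has at most one charge. If some clerk seals that charge, we say that the court is {\em sealed} and has {\em convicted} the accused.

For a worker in $W_j$, waiting is always {\em lawful}. Punishing $v$ is lawful if court $j-1$ has convicted $v$. Nothing else is lawful. We call a worker lawful if his strategy is.

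For a charge $X$, let $\Lambda_X=\{\text{wait}\}$ if its reference is empty. Let $\Lambda_X=\{\text{wait},\text{punish }v\}$ if it refers to a seal of a charge against $v$. Whenever $X$ is played in a consistent state, (C2)--(C4) ensure that $\Lambda_X$ is exactly the set of lawful strategies of the accused.

\smallskip
\noindent$\bullet$ {\bf Main costs.}
Each worker has a set of resources, his {\em home}, that belongs to all of his strategies. Leaving uses no other main resource. For $j\ge1$, waiting also uses a private resource of constant latency $\beta_j$. In level $0$, waiting uses one common resource whose latency at load $f$ is $\alpha f$, where
$$\alpha=\frac{\beta_0}{p_1+(N_0-1)p_2}.$$

Let $j<L$, $v\in W_j$ and $\delta=\delta_{j+1}$. The home of $v$ has a resource for each $S\subseteq W_{j+1}$, with latency $\delta^{|S|}(1-\delta)^{N_{j+1}-|S|}f$. A worker $w$ who punishes $v$ uses those resources with $w\in S$. If $d$ workers punish $v$, then on this home
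\begin{equation}\label{eq:home}
v\text{ pays }1+\delta d,\qquad\text{and each punisher pays }\delta\big(2+\delta(d-1)\big).
\end{equation}

The home of $v\in W_L$ is a single resource of latency $f$, which is also used by every charge against $v$. An idle prosecutor of level $L$ uses a private resource of constant latency $2$. So her main cost is always at least $2$, and it is exactly $2$ in consistent states. The other officers have no main costs.

\smallskip
\noindent$\bullet$ {\bf Fines.}
The officers are steered by very small extra costs, which the next lemma provides.

\begin{lemma}\label{lem:fines}
Suppose we are given a real function $u_i(s_i)$ for each player, a real function $u_{\{i,i'\}}(s_i,s_{i'})$ for each pair of players, and $\eta>0$. Then we can add resources with linear latencies on which each player $i$ pays
$$\kappa+\lambda\Big(u_i(s_i)+\sum_{i'\ne i}u_{\{i,i'\}}(s_i,s_{i'})\Big)\ \in\ [0,\eta],$$
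where $\kappa$ and $\lambda>0$ are constants.
\end{lemma}

\begin{proof}
By adding one constant to all the pair functions, we may assume that they are non-negative. For each strategy $x$ of $i$ and each strategy $x'$ of $i'$, add to both a new resource of latency $u_{\{i,i'\}}(x,x')f$. Player $i$ then pays $\sum_{i'}u_{\{i,i'\}}(s_i,s_{i'})$, plus an amount that depends only on $s_i$. A private resource of constant latency in each strategy raises this amount to $u_i(s_i)$ plus a large common constant. Finally, scale down all the new latencies.
\end{proof}

We call the functions $u$ {\em fines}; they may be negative. We apply the lemma with
$$\eta<\min\{1,\ \alpha,\ 2\delta_L,\ \beta_L/8\}$$
and the following fines.
\begin{enumerate}
\item[(F1)] Both members of each conflicting pair pay $Z$.
\item[(F2)] An idle clerk or timekeeper pays $Y$.
\item[(F3)] Suppose a charge $X$ with date $\tau$ is being played. Its author pays $g_0$. The author and the senior clerk of her level each pay $g_1$ if that clerk seals $X$. The author and the timekeeper of her level each pay $g_2$ if the timekeeper copies a seal of $X$. The author and the accused each pay $\omega_\tau$ if the accused plays a strategy in $\Lambda_X$.
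\end{enumerate}

Write $\Omega_r=\omega_0+\dots+\omega_r$, with $\Omega_{-1}=0$. Choose $\omega_0,\dots,\omega_{k-1}$ in turn so that
\begin{equation}\label{eq:omega}
\omega_r\,p_1/12\ >\ \Omega_{r-1}.
\end{equation}

The numbers $g_0,g_1,g_2$ depend on the level and date of $X$. Their purpose is to make a charge unattractive unless its date equals the current horizon. Fix a prosecutor of level $j$ and draw $r$ random movers. Let $E$ be the event that she is not drawn at all, or that a clerk of her level is drawn before she first is. Within her court, define
\begin{align*}
\pi_0(r)&=\Pr[E],\\
\pi_1(r)&=\Pr[E,\text{ and the senior clerk is drawn}],\\
\pi_2(r)&=\Pr[E,\text{ and the timekeeper is drawn after some clerk}].
\end{align*}

\begin{lemma}\label{lem:clock}
For each level and each date $\tau$, there are $g_0,g_1,g_2$ such that $G=g_0\pi_0+g_1\pi_1+g_2\pi_2$ satisfies $G(\tau)=-\omega_\tau q^\tau/3$, and $G(r)>\Omega_{k-1}$ for all other $r\in\{0,\dots,k-1\}$.
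\end{lemma}

\begin{proof}
Let $N=N_j$ and $\sigma=1-(N+1)/n$, so that $0<\sigma<q<1$. Conditioning on the first time that a clerk is drawn gives
\begin{align*}
\pi_0(r)&=\sigma^r+\sum_{i=1}^r\sigma^{i-1}\frac Nn,\\
\pi_1(r)&=\sum_{i=1}^r\sigma^{i-1}\Big(\frac1n+\frac{N-1}n(1-q^{r-i})\Big),\\
\pi_2(r)&=\sum_{i=1}^r\sigma^{i-1}\frac Nn(1-q^{r-i}).
\end{align*}
All three functions lie in the span of $1$, $q^r$ and $\sigma^r$. They are linearly independent, since $\pi_i$ is first non-zero at $r=i$. So they span this space.

The points $(q^r,\sigma^r)$ lie on the strictly convex curve $\xi\mapsto\xi^{\ln\sigma/\ln q}$. The tangent at $r=\tau$ therefore gives a function in the span that vanishes at $\tau$ and is positive at every other $r$. Let $G$ be a large multiple of this function, minus $\omega_\tau q^\tau/3$.
\end{proof}

Finally, let $F$ bound the absolute value of any player's total (F3) fines in any state. Choose $Y$ and then $Z$ so that
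$$Yp_1>2F,\qquad Zp_2>Y+2F.$$
This completes the construction. It does not depend on the tie-breaking rankings.

\subsection{{\sc The Behaviour of the Courts.}}\ \\
We now show that the courts work as intended in every consistent state. All horizons below are at most $k-1$.

\begin{lemma}\label{lem:clerks}
In a consistent state, a move that creates a conflict is never optimal. A clerk who moves seals the charge of her court, if there is one. A timekeeper who moves copies a seal of her court, if there is one.
\end{lemma}

\begin{proof}
We use induction on the horizon. An officer who keeps her strategy avoids all conflicts for the rest of the search. If she creates a conflict, then with probability at least $p_2$ neither party moves again and she pays $Z$. Her other fines lie in $[-F,Y+F]$, and her main cost takes its minimum value in every consistent state. As $Zp_2>Y+2F$, creating a conflict is strictly worse.

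Sealing a charge that is being played creates no conflict. A clerk who does so is never idle again: the author cannot withdraw the charge without a conflict, and the clerk seals it at each later turn. If instead she plays idle, she pays $Y$ with probability at least $p_1$. As $Yp_1>2F$, she seals. Thus seals persist, and the same argument applies to the timekeeper.
\end{proof}

In particular, convictions are permanent under predicted moves.

Consider a prosecutor who moves with horizon $r$ in a consistent state. If her current strategy is a sealed charge, she keeps it. Otherwise we call her {\em free}. A free prosecutor can play idle without conflict. We call one of her charges {\em valid} if playing it creates no conflict, its date is $r$, and the accused is currently unlawful.

\begin{lemma}\label{lem:court}
The following hold for moves with horizon $r$ in consistent states.
\begin{enumerate}
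\item[(a)] If court $j$ is sealed, or if $r<T_j$, then a worker in $W_j$ leaves.
\item[(b)] A free prosecutor plays a valid charge if she has one. Otherwise she strictly prefers to be idle. In both cases her expected fine lies in $[-\Omega_r,0]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove both parts together by induction on $r$.

(a) Let $U$ consist of the officers of levels at least $j$ and the workers of levels greater than $j$. We claim that, in the rest of the search, the predicted move of a member of $U$ depends only on the horizon and on the strategies $s_U$ of the players in $U$.

A free prosecutor of level $j$ has no valid charge at any later turn. Indeed, either another prosecutor's charge is sealed, or the horizon is below the smallest date $T_j-1$. So, by (b), the prosecutors of level $j$ keep a sealed charge and otherwise play idle.

Every other member of $U$ can conflict only with members of $U$, and her cost is a function of $s_U$. If the claim holds for smaller horizons, then $s_U$ determines both her conflict-free moves and their values. Her ranking is fixed, so $s_U$ determines her move. This proves the claim.

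The cost of the moving worker depends only on the strategies in $U\cup W_j$. By induction, all later movers in $W_j$ leave. Fix the order of the remaining movers. Then the final strategies of the other players in $U\cup W_j$ do not depend on his present choice. If he moves again, that choice is irrelevant. If he does not, leaving is strictly cheapest, because any other strategy adds at least $\min\{\alpha,\beta_L,2\delta_L\}>\eta$ to his main cost.

(b) Only conflict-free moves need to be compared. Her main cost is the same for all of them, so we compare her expected fines. If she moves again while still free, then by induction her conditional expected fine lies in $[-\Omega_{r-1},0]$. In particular, playing idle now has an expected fine in $[-\Omega_{r-1},0]$.

Suppose instead that she plays a charge $X$, with date $\tau$ and accused $v$, and creates no conflict. All the other officers of her court are then idle. By Lemma \ref{lem:clerks}, she moves again while free exactly when $E$ fails. On $E$, she plays $X$ at the leaf. Also on $E$, the senior clerk ends with a seal exactly when that clerk is drawn, and the timekeeper ends with a copy exactly when she is drawn after some clerk. So the expected fine lies in $[D-\Omega_{r-1},D]$, where
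$$D=G(r)+\omega_\tau Q,\qquad Q=\Pr[E,\text{ and $v$ ends in }\Lambda_X].$$
There are three cases. Let $N$ be the number of clerks in her court.

If $\tau\ne r$, then $D>\Omega_{k-1}$. So $X$ is strictly worse than being idle.

Suppose $\tau=r$ and $v$ is lawful. Given that $v$ never moves, $E$ has probability at least $N/(N+1)\ge\frac12$. Hence $Q\ge q^r/2$, and $D\ge\omega_rq^r/6>\Omega_{r-1}$ by (\ref{eq:omega}). Again $X$ is strictly worse than being idle.

Suppose $\tau=r$ and $v$ is unlawful, so that $X$ is valid. To end in $\Lambda_X$, worker $v$ must move. On $E$, the first move by a clerk of this court seals it, and by (a) any later move of $v$ is to leave. So the last move of $v$ must precede all moves of these clerks. Therefore
$$Q\ \le\ \sum_{i=1}^r\Big(1-\frac Nn\Big)^{i-1}\frac1n\,q^{r-i}
\ =\ \frac{q^r-(1-N/n)^r}{N-1}\ \le\ \frac{q^r}4 .$$
Thus $-\omega_r\le D\le-\omega_rq^r/12<-\Omega_{r-1}$. So $X$ is strictly better than being idle, and its expected fine lies in $[-\Omega_r,0]$.
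\end{proof}

\subsection{{\sc The Behaviour of the Workers.}}\ \\
From now on we consider only positions that can be reached from $(s^*,k)$ by some sequence of moves, predicted or not. In these positions, at most $\min\{k,n\}<4m$ workers are punishing.

For $h\in\{-1,0,\dots,L\}$, call a position $(s,t)$ {\em $h$-calm} if:
\begin{itemize}
\item $s$ is consistent and, if $h\ge0$, court $h$ is sealed;
\item for each $j>h$, all the prosecutors of level $j$ are idle;
\item for each $j>h$ with $t\ge T_j$, all the workers in $W_j$ are lawful.
\end{itemize}
The position $(s^*,k)$ is $(-1)$-calm.

\begin{lemma}\label{lem:calm}
Consider a move with horizon $r$ from an $h$-calm position $(s,r+1)$.
\begin{enumerate}
\item[(a)] If the mover is in $W_j$, where $j>h$ and $r\ge T_j$, then he strictly prefers waiting to every unlawful strategy.
\item[(b)] Whoever the mover is, the predicted move leads to an $h$-calm position.
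\item[(c)] If $0\le h<L$, the mover is in $W_{h+1}$, and $T_{h+1}\le r\le m$, then he punishes the worker convicted by court $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $r$.

(a) Call the mover $v$. Suppose first that he plays lawfully now, and at all later turns with horizon at least $T_j$. By (b), the positions remain $h$-calm, so court $j$ never has a charge.

We claim that $v$ is then alone in his home at the leaf. This is immediate if $j=L$. If $j<L$, consider the position in which $T_{j+1}$ moves remain. All the workers in $W_{j+1}$ are lawful there. Court $j$ has convicted nobody, so they are all waiting. Those who move afterwards leave, by Lemma \ref{lem:court}(a). This proves the claim.

If $j\ge1$, always waiting therefore costs $v$ at most $1+\beta_j+\eta$. If $j=0$, then $r=k-1$ and $s=s^*$. Every later mover in $W_0$, including $v$, leaves. So waiting now costs at most
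$$1+\alpha\big(p_1+(N_0-1)p_2\big)+\eta\ =\ 1+\beta_0+\eta.$$

Now suppose $v$ plays an unlawful strategy. He is then the only unlawful worker in $W_j$. Note that $r\ge T_j\ge2$. With probability $\phi_j^2$, the next two movers are a prosecutor and then a clerk of level $j$. Condition on this event.

The prosecutor is free, and her horizon $r-1$ is a permitted date. She has a valid charge against $v$. For its reference she can take a current seal of court $j-1$ if $j-1=h\ge0$, and the empty reference otherwise. All her valid charges accuse $v$. By Lemmas \ref{lem:court}(b) and \ref{lem:clerks}, these two moves convict $v$. The resulting position is $j$-calm, with $r-2$ moves remaining. By (b), all later positions are $j$-calm too.

If $j=L$, the charge uses the home of $v$ at the leaf and costs him an extra $1$.

If $j<L$, consider a worker in $W_{j+1}$ whose last move has a horizon $r'$ with $T_{j+1}\le r'\le2T_{j+1}-3$. All these horizons are still to come, since $2T_{j+1}\le T_j\le r$. They are at most $m$, so by (c) this worker punishes $v$ at the leaf. Also $q^{r'}\ge1-m/n\ge\frac12$. So the expected number of punishers of $v$ is at least
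$$\phi_{j+1}\sum_{r'=T_{j+1}}^{2T_{j+1}-3}q^{r'}\ \ge\ \frac{\phi_{j+1}(T_{j+1}-2)}2\ \ge\ \frac{\phi_{j+1}T_{j+1}}4 .$$
By (\ref{eq:home}), each of them costs $v$ an extra $\delta_{j+1}$.

At every leaf, $v$ pays at least $1$. So in both cases (\ref{eq:threat}) shows that the unlawful strategy has value at least $1+2\beta_j$. This exceeds $1+\beta_j+\eta$.

(b) Consistency and seals are preserved, by Lemma \ref{lem:clerks}. In particular, lawful strategies remain lawful. A valid charge of level $j>h$ would need both $r+1\ge T_j$ and an unlawful worker in $W_j$, which calmness excludes. So the prosecutors of these levels stay idle. The condition on the workers is preserved by (a).

(c) Let $j=h+1$. By (a), the mover either waits or punishes the convicted worker. Suppose he punishes now and at all later turns. This is lawful, so his own home costs exactly $1$, as shown in (a). By (\ref{eq:home}) and $\delta_jm\ge1$, his cost is at most
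$$1+\delta_j(2+4\delta_jm)+\eta\ \le\ 1+6\delta_j^2m+\eta\ =\ 1+\tfrac38\beta_j+\eta.$$
Waiting has value at least $1+q^r\beta_j\ge1+\frac12\beta_j$. Since $\eta<\beta_j/8$, he punishes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Consider a move with horizon $k-1$ at $s^*$. Waiting is the only lawful strategy, so each worker strictly prefers it by Lemma \ref{lem:calm}(a). No charge is valid, so each prosecutor strictly prefers to be idle. Any change by a clerk or a timekeeper would create a conflict. Hence $s^*$ is a strict $k$-lookahead equilibrium.

Since $p_1+(N_0-1)p_2\le2n\mu$ and $N_0\ge n/16$, the common resource of level $0$ alone gives
$$l(s^*)\ \ge\ \alpha N_0^2\ \ge\ \frac{\beta_0\,n}{512\,\mu}.$$
If all the workers leave and all the officers are idle, each player pays at most $2+\eta$. So $0<\opt\le3n$. Finally, $\beta_0=2^{-46}m\ge2^{-48}\min\{k,n\}$, and therefore
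$$\frac{l(s^*)}{\opt}\ \ge\ \frac{\beta_0}{1536\,\mu}\ \ge\ 2^{-59}R(n,k).$$
\end{proof}

\begin{thebibliography}{99}

\bibitem{AAE05}
B.~Awerbuch, Y.~Azar and A.~Epstein.
The price of routing unsplittable flow.
In {\em Proceedings of STOC}, 2005.

\bibitem{BK85}
J.-P.~Beno\^{\i}t and V.~Krishna.
Finitely repeated games.
{\em Econometrica}, 53, 1985.

\bibitem{BFM17}
V.~Bil\`o, A.~Fanelli and L.~Moscardelli.
On lookahead equilibria in congestion games.
{\em Mathematical Structures in Computer Science}, 27, 2017. Preliminary version in WINE 2013.

\bibitem{CKLS14}
R.~Calcagno, Y.~Kamada, S.~Lovo and T.~Sugaya.
Asynchronicity and coordination in common and opposing interest games.
{\em Theoretical Economics}, 9, 2014.

\bibitem{CX20}
C.~Chen and Y.~Xu.
The curse of rationality in sequential scheduling games.
arXiv:2009.03634, 2020.

\bibitem{CK05}
G.~Christodoulou and E.~Koutsoupias.
The price of anarchy of finite congestion games.
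In {\em Proceedings of STOC}, 2005.

\bibitem{CJKU19}
J.~Correa, J.~de Jong, B.~de Keijzer and M.~Uetz.
The inefficiency of Nash and subgame perfect equilibria for network routing.
{\em Mathematics of Operations Research}, 44, 2019.

\bibitem{GS18}
C.~Groenland and G.~Sch\"afer.
The curse of ties in congestion games with limited lookahead.
In {\em Proceedings of AAMAS}, 2018. arXiv:1804.07107.

\bibitem{KK20}
Y.~Kamada and M.~Kandori.
Revision games.
{\em Econometrica}, 88, 2020.

\bibitem{MTV12}
V.~Mirrokni, N.~Thain and A.~Vetta.
On the implications of lookahead search in game playing.
arXiv:1202.4134, 2012. Conference version: A theoretical examination of practical game playing: lookahead search, SAGT 2012.

\bibitem{MS96}
D.~Monderer and L.~Shapley.
Potential games.
{\em Games and Economic Behavior}, 14, 1996.

\bibitem{PST12}
R.~Paes Leme, V.~Syrgkanis and \'E.~Tardos.
The curse of simultaneity.
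In {\em Proceedings of ITCS}, 2012.

\end{thebibliography}

\end{document}
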